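\documentclass[a4paper,onecolumn,technote,11pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{l}_{h_{u}}}
\newcommand{\ub}[1]{\langle #1\rangle}
\begin{document}

\title{A Short Stability Proof for Additive-State-Decomposition Dynamic Inversion Control of a Class of Uncertain MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Quan, Du and Cai for additive-state-decomposition dynamic inversion control with a first-order filter. The plant is a multi-input multi-output (MIMO) linear system with a strongly monotone input nonlinearity and a matched Lipschitz state uncertainty, both continuously differentiable and subject to bounds on their time variation. The input is split into two parts, and a multiple of the second part is added to the state. This cancels the state-dependent uncertainty from the plant equation. Two scalar differential inequalities and one completion of squares then give uniform ultimate boundedness on the whole range of the filter parameter stated in the original theorem. The ultimate bound is no larger than the one in the original appendix, and is of first order in the filter parameter. Finally, two examples show that a normalizing factor present in that appendix, but missing from the original statement, is necessary, and that the original Lyapunov inequality does not hold on the whole stated range.
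\end{abstract}

\section{Introduction}

A plant whose uncertainties depend on both state and input can often be stabilized by a linear controller with fast integral action. The designer then needs to know how fast the integrator must be and how large an error remains. Quan, Du and Cai \cite[Theorem 2]{QDC} give explicit answers for a dynamic inversion controller obtained by additive state decomposition (ASD). Their theorem is the subject of this note.

Three ways of analyzing such loops are relevant. The first is time-scale separation, which underlies approximate dynamic inversion and its proportional-integral realization \cite{Teo}. Explicit thresholds are obtained by contraction theory in \cite{Cothren}, under other hypotheses and with other constants. The second is to shift the input by its equilibrium value and seek a common quadratic Lyapunov function. This gives exact gain regions for certain time-invariant plants of first and second order \cite{Zhao}. The third is the argument of \cite{QDC}, the only earlier one for this theorem known to the present author. There the total uncertain input is differentiated along the closed loop, so the Jacobians of both uncertainties and the plant dynamics all enter the Lyapunov derivative. The input is then eliminated by inverting an averaged Jacobian, and a transient term is carried through the estimates.

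The proof given here replaces that calculation by a cancellation. The closed loop has the form $\dot{x}=Ax+Bv$, $\epsilon\dot{u}=-v$, with all uncertainties contained in $v$. Hence
\[
\frac{d}{dt}\left(x+\epsilon Bu\right)=Ax,
\]
whatever $v$ may be. The key step is to use this identity with $u$ measured from the input that the controller equation would generate if $x$ were held at zero. The state-dependent uncertainty is then never differentiated along the motion, no Jacobian is inverted, and no transient term appears. Three constants of the original assumptions drop out of the estimates. The argument covers the range of $\epsilon$ exactly as stated in \cite{QDC}, which the original calculation does only under an extra restriction (Remark 3).

The individual tools are known. Changes of variables that remove the input from the slow dynamics are classical in high-gain feedback \cite{Young}, and a related auxiliary variable is standard for disturbance observers \cite{DOB}. The residual estimate in Step 1 of the Appendix is the idea of \cite{QDC} restricted to $x=0$; see also \cite[Theorem 2(ii)]{Davydov}. Chaining asymptotic bounds on signals follows \cite{Teel}. No result of these papers is assumed.

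\section{Problem Formulation and Controller}

\subsection{Problem Formulation}

The plant is
\begin{equation}
\dot{x}=A_{0}x+B\left(h(t,u)+\sigma(t,x)\right), \label{plant}
\end{equation}
where $x\in\R^{n}$, $u\in\R^{m}$, and the unknown $\R^{m}$-valued functions $h,\sigma$ are continuously differentiable. Norms are Euclidean or induced by the Euclidean norm. The bounds below hold for all $t\geq0$, $x$ and $u$.

\textbf{Assumption 1}. Matrices $K,C\in\R^{n\times m}$ and a positive diagonal matrix $\Lambda$ are given such that $A=A_{0}+BK^{T}$ is Hurwitz, $C^{T}A=-\Lambda C^{T}$, and $C^{T}B$ is invertible.

\textbf{Assumption 2}. $h(t,0)=0$, $\|\partial h/\partial t\|\leq l_{h_{t}}\|u\|$ and $\|\partial h/\partial u\|\leq\overline{l}_{h_{u}}$. The symmetric part of $\partial h/\partial u$ is at least $\lo I_{m}$, where $\lo>0$.

\textbf{Assumption 3}. $\|\sigma\|\leq k_{\sigma}\|x\|+\delta_{\sigma}(t)$, $\|\partial\sigma/\partial x\|\leq l_{\sigma_{x}}$ and $\|\partial\sigma/\partial t\|\leq l_{\sigma_{t}}\|x\|+d_{\sigma}(t)$. Here $l_{\sigma_{x}}>0$, $k_{\sigma},l_{\sigma_{t}}\geq0$, and $\delta_{\sigma},d_{\sigma}$ are bounded.

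\textbf{Remark 1}. Assumptions 2--3 are implied by those of \cite{QDC}. Assumption 1 lists the data from which the controller of \cite{QDC} is built. There $K$ comes from controllability of $(A_{0},B)$ and the columns of $C$ are eigenvectors of $A^{T}$. The controller is defined only when $C^{T}B$ is invertible.

Fix symmetric matrices $P,M>0$ with $PA+A^{T}P=-M$. To keep track of uniformity, fix also an arbitrary bounded set of initial values $(x(t_{0}),u(t_{0}))$, and consider all closed-loop solutions that start in it at any time $t_{0}\geq0$. A signal $f$ is \emph{uniformly bounded} if one bound holds for all these solutions. Put
\[
\ub{f}=\lim_{T\rightarrow\infty}\ \sup\left\{\|f(t)\|:t\geq t_{0}+T\right\},
\]
where the supremum also runs over all these solutions. Thus $\ub{x}\leq\rho$ means that, after a uniform time, $x$ stays in any given ball of radius greater than $\rho$ about the origin.

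\subsection{Dynamic Inversion Control}

The controller of \cite{QDC} is
\begin{equation}
u=-QG^{-1}\hat{d}_{l},\qquad\hat{d}_{l}=C^{T}x-Gu, \label{controller}
\end{equation}
with $G=(sI_{m}+\Lambda)^{-1}C^{T}B$ and $Q=1/(\epsilon s+1)$. Let
\[
v=h(t,u)+\sigma(t,x)-K^{T}x,
\]
so that $\dot{x}=Ax+Bv$. By Assumption 1, $(\frac{d}{dt}+\Lambda)\hat{d}_{l}=C^{T}B(v-u)$. Therefore (\ref{controller}) reads $\epsilon\dot{u}+u=-(v-u)$, and the closed loop is
\begin{equation}
\dot{x}=Ax+Bv,\qquad\epsilon\dot{u}=-v. \label{loop}
\end{equation}
The transient term denoted by $\xi$ in \cite{QDC} is absent because $\frac{d}{dt}+\Lambda$ annihilates $e^{-\Lambda t}$. Since $v$ is globally Lipschitz in $(x,u)$, solutions exist for all $t\geq t_{0}$.

\section{Stability by Additive Decomposition of the Input}

In this section the input is decomposed first, and the stability theorem is stated afterwards.

\subsection{Additive Decomposition}

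Write $u=u_{p}+w/\epsilon$, where the primary input $u_{p}$ solves the second equation of (\ref{loop}) with $x$ replaced by zero:
\begin{equation}
\epsilon\dot{u}_{p}=-r,\qquad r=h(t,u_{p})+\sigma(t,0),\qquad u_{p}(t_{0})=0. \label{primary}
\end{equation}
This equation is also globally Lipschitz, and it is used only in the analysis. With $z=x+Bw$, equations (\ref{loop}) and (\ref{primary}) give
\begin{equation}
\dot{w}=r-v,\qquad\dot{z}=Az-ABw+Br. \label{secondary}
\end{equation}
The term $v$ has cancelled from the second equation, and the residual $r$ does not depend on the plant state.

\subsection{Performance Analysis}

\textbf{Theorem 1}. Let Assumptions 1--3 hold and let the controller be (\ref{controller}). Take any number
\[
\gamma\geq\|P\|\|B\|+\|A\|\left(\|K\|+l_{\sigma_{x}}\right)
\]
and put
\[
\gamma_{0}=\lambda_{\min}(M),\qquad
\gamma_{1}=2\left(\|K\|+l_{\sigma_{x}}\right)\|B\|+2\frac{l_{h_{t}}}{\lo},\qquad
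\theta=\frac{2\gamma^{2}}{\gamma_{0}}.
\]
If
\begin{equation}
0<\epsilon<\frac{\lo}{\gamma_{1}+\theta}, \label{condition}
\end{equation}
then $x$ and $u$ are uniformly bounded, and $x$ is uniformly ultimately bounded with
\begin{equation}
\ub{x}\leq\sqrt{\frac{\theta}{\lambda_{\min}(P)\,\eta}}\;\frac{\Delta}{\lo/\epsilon-\gamma_{1}/2}
\leq\sqrt{\frac{\epsilon}{\lambda_{\min}(P)\,\eta\,\lo}}\;\Delta, \label{bound}
\end{equation}
where
\[
\eta=\min\left(\frac{\gamma_{0}}{2\lambda_{\max}(P)},\ \frac{\lo}{\epsilon}-\gamma_{1}-\theta\right),\qquad
\Delta=\limsup_{t\rightarrow\infty}\left(\frac{l_{h_{t}}}{\lo}\delta_{\sigma}(t)+d_{\sigma}(t)\right).
\]
The second inequality in (\ref{bound}) is strict when $\Delta>0$. If both $l_{h_{t}}\delta_{\sigma}(t)$ and $d_{\sigma}(t)$ tend to zero, so does $x(t)$.

\textit{Proof}. The proof is given in the Appendix.

\textbf{Remark 2}. Theorem 2 of \cite{QDC} corresponds to the choice $\gamma=\gamma_{2}+l_{\sigma_{t}}$, where
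\[
\gamma_{2}=\|P\|\|B\|+\|A\|\left(\|K\|+l_{\sigma_{x}}\right)+\|K\|+k_{\sigma}.
\]
Then (\ref{condition}) and $\eta$ are exactly those of \cite{QDC}, and the last member of (\ref{bound}) is the bound reached in its appendix. The statement in \cite{QDC} omits the factor $\lambda_{\min}(P)$. That form follows from (\ref{bound}) when $P\geq I_{n}$, but is false in general (Section IV-A). The middle member of (\ref{bound}) is $O(\epsilon)$ as $\epsilon\rightarrow0$, whereas the last is $O(\sqrt{\epsilon})$.

\textbf{Remark 3}. Eliminating $u$ in the appendix of \cite{QDC} produces the cross term $2(l_{h_{t}}/\lo)(\|K\|+k_{\sigma})\|x\|\|v\|$, while $\gamma_{2}$ allows only for $2(\|K\|+k_{\sigma})\|x\|\|v\|$. That calculation therefore justifies the stated constants when $l_{h_{t}}\leq\lo$. Otherwise its Lyapunov inequality can fail (Section IV-B). Theorem 1 needs no such restriction.

\section{Numerical Examples}

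The two examples below support Remarks 2 and 3 and are not used in the proof. In both, $n=m=1$, $A=-1$, $C=\Lambda=1$, $\lo=\delta_{\sigma}=d_{\sigma}=1$ and $\gamma=\gamma_{2}+l_{\sigma_{t}}$.

\subsection{A System with a Small Lyapunov Matrix}

Take $B=100$, $K=0$, $h=2u$, $\sigma=\sin t$, $P=10^{-4}$ and $\epsilon=1/4$. Let $l_{h_{t}},k_{\sigma},l_{\sigma_{x}},l_{\sigma_{t}}$ all equal $10^{-4}$. Then $\gamma_{1}+\theta=0.0202+1.0609$, so (\ref{condition}) holds and $\eta=1$. The closed loop is
\[
\dot{x}=-x+100v,\qquad\dot{v}=-8v+\cos t.
\]
Hence $x$ approaches a sinusoid of amplitude $100/\sqrt{130}>8.7$. Without $\lambda_{\min}(P)$, the last member of (\ref{bound}) would be less than $0.51$. With it, the value is about $50$.

\subsection{A System with a Rapidly Varying Input Gain}

Take $B=1$, $K=-1$, $h=(3+\sin600t)u$, $\sigma=0$ and $P=1$, with $l_{h_{t}}=600$ and $k_{\sigma}=l_{\sigma_{x}}=l_{\sigma_{t}}=1$. Then $\gamma_{1}+\theta=1204+36$, so $\epsilon=1/1250$ satisfies (\ref{condition}) and Theorem 1 applies. Whenever $600t$ is a multiple of $2\pi$, one has $\dot{v}=-201x-3549v$. At these times the Lyapunov function $W=x^{2}+v^{2}$ of \cite{QDC} satisfies
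\[
\dot{W}=-2x^{2}-400xv-7098v^{2},
\]
which equals $12902v^{2}$ on the line $x=-100v$. So no inequality $\dot{W}\leq-\eta W+\text{const}$ holds for all $(t,x,v)$.

\section{Conclusion}

The stability theorem for ASD dynamic inversion control has been proved under its original assumptions, on its stated range of $\epsilon$, and with the ultimate bound of its original appendix. Decomposing the input separates two tasks: (i) time variation is handled in an equation that does not contain the plant state, and (ii) state dependence is handled by a cancellation and a Lipschitz bound. As a result, $k_{\sigma}$ and $l_{\sigma_{t}}$ may be removed from the threshold, and the ultimate bound is $O(\epsilon)$.

\section*{Appendix: Proof of Theorem 1}

The only tool is the usual scalar comparison.

\textit{Lemma 1}. Let $\varphi\geq0$ be locally Lipschitz with $\dot{\varphi}\leq-k\varphi+g$ almost everywhere, where $k>0$. If $\varphi(t_{0})$ and $g$ are uniformly bounded, then so is $\varphi$, and $\ub{\varphi}\leq\ub{g}/k$.

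\textit{Proof}. Integration gives $\varphi(t)\leq e^{-k(t-t_{1})}\varphi(t_{1})+\sup_{s\geq t_{1}}|g(s)|/k$ for $t\geq t_{1}$. Take first $t_{1}=t_{0}$, and then $t_{1}=t_{0}+T$ with $t\geq t_{0}+2T$. $\square$

Write
\[
\nu=\lo/\epsilon,\qquad a=l_{h_{t}}/\lo,\qquad b=\|B\|,\qquad L=\|K\|+l_{\sigma_{x}}.
\]
Then $\gamma_{1}=2(a+Lb)$, $\eta>0$ and $\nu\geq\gamma_{1}+\theta+\eta$. By Assumption 2 and the scalar mean value theorem,
\begin{equation}
(u-u')^{T}\left(h(t,u)-h(t,u')\right)\geq\lo\|u-u'\|^{2}\quad\text{for all }u,u'. \label{mono}
\end{equation}
Below, the derivative of a norm $\|f\|$ is computed as $f^{T}\dot{f}/\|f\|$. At a zero of $f$ this derivative vanishes whenever it exists, so (\ref{r}) and (\ref{w}) hold almost everywhere.

\textit{Step 1: Two scalar inequalities}. By (\ref{mono}) and $h(t,0)=0$, $\lo\|u_{p}\|\leq\|h(t,u_{p})\|\leq\|r\|+\delta_{\sigma}$. Hence $\dot{r}=-\frac{1}{\epsilon}\frac{\partial h}{\partial u}(t,u_{p})\,r+\frac{\partial h}{\partial t}(t,u_{p})+\frac{\partial\sigma}{\partial t}(t,0)$ gives
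\begin{equation}
\tfrac{d}{dt}\|r\|\leq-(\nu-a)\|r\|+a\delta_{\sigma}+d_{\sigma}. \label{r}
\end{equation}
Next, $\dot{w}=r-v$ differs from $h(t,u_{p})-h(t,u)$ by a vector of norm at most $L\|x\|\leq L\|z\|+Lb\|w\|$. Since $w=\epsilon(u-u_{p})$, (\ref{mono}) gives
\begin{equation}
\tfrac{d}{dt}\|w\|\leq-(\nu-Lb)\|w\|+L\|z\|. \label{w}
\end{equation}

\textit{Step 2: Completion of squares}. Let $\beta=\|P\|b$, $c=\beta\|A\|/L$ and $V=z^{T}Pz+c\|w\|^{2}$. The definitions of the constants give
\[
\gamma_{0}-\eta\|P\|\geq\frac{\gamma_{0}}{2}=\frac{\gamma^{2}}{\theta}\geq\frac{\beta^{2}+2cL^{2}}{\theta},\qquad 2(\nu-Lb)-\eta\geq2\theta.
\]
So, by (\ref{secondary}) and (\ref{w}),
\begin{align}
\dot{V}+\eta V&\leq-\frac{\beta^{2}+2cL^{2}}{\theta}\|z\|^{2}+2\beta\|z\|\|r\|+4cL\|z\|\|w\|-2c\theta\|w\|^{2}\nonumber\\
&=\theta\|r\|^{2}-\frac{1}{\theta}\left(\beta\|z\|-\theta\|r\|\right)^{2}-\frac{2c}{\theta}\left(L\|z\|-\theta\|w\|\right)^{2}\leq\theta\|r\|^{2}. \label{V}
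\end{align}

\textit{Step 3: The ultimate bound}. The initial values $r(t_{0})=\sigma(t_{0},0)$, $w(t_{0})=\epsilon u(t_{0})$ and $z(t_{0})$ are uniformly bounded. Lemma 1, applied in turn to (\ref{r}), (\ref{V}) and (\ref{w}), shows that $r,z,w$ are uniformly bounded, and that
\[
\ub{r}\leq\frac{\Delta}{\nu-a},\qquad
\ub{z}\leq\sqrt{\frac{\theta}{\lambda_{\min}(P)\,\eta}}\,\ub{r},\qquad
\ub{x}\leq\ub{z}+b\ub{w}\leq\frac{\nu}{\nu-Lb}\ub{z}.
\]
These three estimates yield (\ref{bound}), because
\[
\frac{(\nu-a)(\nu-Lb)}{\nu}\geq\nu-\frac{\gamma_{1}}{2}\geq\sqrt{\nu(\nu-\gamma_{1})}>\sqrt{\nu\theta}.
\]
The signals $x=z-Bw$ and $u=u_{p}+w/\epsilon$ are uniformly bounded too, since $\lo\|u_{p}\|\leq\|r\|+\delta_{\sigma}$. Finally, if $l_{h_{t}}\delta_{\sigma}$ and $d_{\sigma}$ tend to zero, then $\Delta=0$ and $x(t)\rightarrow0$. $\square$

\end{document}
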